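# The smallest worst-case bias of an efficient quantile estimator under local smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the bias of a quantile estimator can be reduced while its variance remains of order $1/n$. The level $p\in(0,1)$ is fixed. The quantile function grows at most polynomially at 0 and 1, and its derivative of integer order $s\ge2$ is bounded by $L$ near $p$. We construct a kernel-type estimator whose bias is $O(h^s)$, with no additional term of order $1/n$. It keeps the asymptotic variance of the sample quantile for vanishing bandwidths down to $h=\{2p(1-p)/(n\log n)\}^{1/2}$. With suitable kernels its worst-case bias at this bandwidth is asymptotic to $D_sLh^s$, where $D_s$ is Favard's constant. No estimator, linear or not, with worst-case variance $O(1/n)$ has an asymptotically smaller worst-case bias. The exact constant is also found when the variance may be larger by a power of $n$.

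**Keywords:** bias reduction; quantile function; kernel estimation; order statistics; bias–variance trade-off; Favard constant

**Mathematics Subject Classification:** 62G05, 62G20, 62G30

## 1. Introduction

Quantiles are basic summaries of a distribution for which no parametric model is assumed. Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. The quantile function and the sample quantile are

$$Q(p)=\inf\{x:F(x)\ge p\},\qquad Q_n(p)=X_{(\lceil np\rceil)},\qquad 0<p<1 .$$

For a kernel $k$ we write

$$K(x)=\int_{-\infty}^xk(t)\,dt,\qquad \mu_j=\int t^jk(t)\,dt,\qquad \psi(k)=2\int tk(t)K(t)\,dt=\int K(1-K).$$

Parzen [1] proposed to smooth the sample quantile with a bandwidth $h$:

$$\tilde Q_n(p)=\frac1h\int_0^1Q_n(x)\,k\Big(\frac{p-x}{h}\Big)dx. \tag{1.1}$$

Falk [2] and Sheather and Marron [3] studied the mean squared error of (1.1). A symmetric density $k$ produces a smoothing bias of order $h^2$ and lowers the variance by about $h(Q^{(1)}(p))^2\psi(k)/n$. Falk also treated kernels with more vanishing moments.

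Sayah and Almi [4] applied the skewing method of Choi and Hall [5] to (1.1). Their main theorem assumes four continuous derivatives near $p$, $h\to0$ and $nh^2\to\infty$. It gives the following leading terms for their estimator $\hat Q_n$, with a parameter $\alpha>0$ and an explicit constant $U(\alpha)$:

$$Bias(\hat Q_n(p))\approx\frac{h^4}{24}Q^{(4)}(p)\Big(\mu_4-\frac{3(1+6\alpha)}{2\alpha}\mu_2^2\Big),\qquad Var(\hat Q_n(p))\approx\frac{(Q^{(1)}(p))^2}{n}\{p(1-p)-hU(\alpha)\}. \tag{1.2}$$

Local polynomial methods serve the same purpose; see Cheng and Peng [6] and Jacobsen and Neumeyer [7]. The latter obtain smoothing bias of any order in $h$, in a limit theorem that requires $nh^2/(\log^2n\,\log\log n)\to\infty$.

Two things limit these reductions. First, the condition $nh^2\to\infty$ keeps $h^s$ far above $n^{-s/2}$. Second, the order statistics are themselves biased, which adds a term of order $1/n$ that (1.2) omits (see Section 3). Franguridi, Gafarov and Wüthrich [8] correct the bias of order $1/n$ in quantile regression. For a function of a binomial parameter with $s$ derivatives, corrections of fixed higher order give bias bounds of order $n^{-s/2}$; see Jiao and Han [9].

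In the opposite direction, Doss and Sethuraman [10] showed that removing the bias can force the variance to infinity. Quantitative bias–variance inequalities for other problems are given by Low [11] and by Derumigny and Schmidt-Hieber [12]. To our knowledge, the smallest bias attainable for a quantile has not been determined.

This paper determines it for fixed $p$, in the worst case over quantile functions with $|Q^{(s)}|\le L$ near $p$ and a polynomial growth bound. For $s=4$, the smoothness considered in [4], the smallest worst-case bias among all estimators with worst-case variance $O(1/n)$ is

$$(1+o(1))\,\frac{5\pi^4}{96}\,\frac{L\,p^2(1-p)^2}{n^2\log^2n}. \tag{1.3}$$

It is attained by a linear combination of order statistics with the same asymptotic variance as $Q_n(p)$.

The construction draws on several known ideas.

- Integrals of $Q$ against polynomials of degree less than $n$ have unbiased estimators (Sillitto [13], Hosking [14]).
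- Unbiased estimation of a polynomial approximation can gain a logarithmic factor. This idea is due to Lepski, Nemirovski and Spokoiny [15], and Cai and Low [16] obtained a sharp constant with it in a Gaussian problem.
- Our weights are a binomial analogue of the deconvolution kernels of Stefanski and Carroll [17].
- Kernels with flat-top Fourier transforms were used for distribution functions by Berg and Politis [18].

Section 2 defines the estimator, derives its bias and variance, and proves its optimality. Section 3 compares it with the skewed estimator, and Section 4 concludes.

## 2. Main results

Fix $p\in(0,1)$, an integer $s\ge2$, constants $L>0$ and $M\ge1$, and a closed interval $I\subset(0,1)$ with $p$ in its interior. Let $\mathcal Q_s$ be the class of quantile functions satisfying the following conditions.

**(A1)** $Q$ has $s-1$ derivatives on $I$, and $|Q^{(s-1)}(u)-Q^{(s-1)}(v)|\le L|u-v|$ for $u,v\in I$.

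**(A2)** $|Q(u)|\le M\{u(1-u)\}^{-M}$ for $0<u<1$.

Condition (A2) only serves to control the moments of central order statistics. It holds for some $M$ whenever $E|X_1|^\delta<\infty$ for some $\delta>0$. Since $Q$ and $Q^{(s)}$ are bounded on $I$, so are the intermediate derivatives, uniformly over $\mathcal Q_s$.

Let $\mathcal K_s$ be the set of kernels

$$k(x)=\frac1{2\pi}\int\kappa(v)e^{ivx}dv,$$

where $\kappa$ is real, even and infinitely differentiable, has compact support in $(-1,1)$, and satisfies $\kappa(v)=1+O(|v|^s)$ at 0. Such a kernel and its derivatives decrease faster than any power. Moreover $\mu_0=1$ and $\mu_1=\dots=\mu_{s-1}=0$. Put

$$P_k(x)=\int_{-\infty}^x\frac{(x-y)^{s-1}}{(s-1)!}k(y)\,dy-\frac{x_+^{s-1}}{(s-1)!},\qquad \nu(k)=\int|P_k(x)|\,dx .$$

The moment conditions show that $P_k$ and its first $s-1$ derivatives decrease faster than any power. We also have $P_k^{(s-1)}(x)=K(x)-1(x>0)$ and $(-1)^s\int P_k=\mu_s/s!$.

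For $j=0,\dots,n$ define

$$e_j(v)=\Big(1+\frac{iv(1-p)}{nh}\Big)^j\Big(1-\frac{ivp}{nh}\Big)^{n-j},\qquad A_j^0=\frac12+\frac1\pi\int_0^1\kappa(v)\operatorname{Im}e_j(v)\,\frac{dv}v .$$

Let $A_j=A_j^0$ if $|j/n-p|\le\sqrt h$, and $A_j=1(j>np)$ otherwise. The proposed estimator is

$$Q_n^*(p)=\sum_{j=1}^n(A_j-A_{j-1})X_{(j)}. \tag{2.1}$$

Parzen's estimator has the same form, with $K((j/n-p)/h)$ in place of $A_j$. The reason for the change is the exact identity

$$E\,e_S(v)=\Big(1+\frac{iv(u-p)}{nh}\Big)^n\qquad\text{for } S\sim\mathrm{Bin}(n,u), \tag{2.2}$$

which follows from the binomial theorem. The right side stays close to $e^{iv(u-p)/h}$ for $u$ near $p$, even when $h$ is smaller than the standard deviation of $S/n$.

The first theorem gives expansions of the type (1.2) for every $s\ge2$. Its bias expansion and first-order variance bound also hold for bandwidths below $n^{-1/2}$.

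**Theorem 2.1.** *Let $k\in\mathcal K_s$. Assume that $h\to0$ and*

$$\tau:=\frac{p(1-p)}{nh^2}=O(\log n).$$

*Then, uniformly over $Q\in\mathcal Q_s$,*

$$|Bias(Q_n^*(p))|\le\{L\nu(k)+o(1)\}h^s, \tag{2.3}$$

$$\sqrt{n\,Var(Q_n^*(p))}=\sqrt{p(1-p)}\,Q^{(1)}(p)+O\big(\sqrt{he^{\tau}}\big). \tag{2.4}$$

*For a fixed $Q\in\mathcal Q_s$ with $Q^{(s)}$ continuous near $p$,*

$$Bias(Q_n^*(p))=\frac{\mu_s}{s!}h^sQ^{(s)}(p)+o(h^s), \tag{2.5}$$

*and, if in addition $nh^2\to\infty$,*

$$Var(Q_n^*(p))=\frac{p(1-p)}n\big(Q^{(1)}(p)\big)^2-\frac hn\big(Q^{(1)}(p)\big)^2\psi(k)+o\Big(\frac hn\Big). \tag{2.6}$$

*Proof.* Throughout, $n$ is large, and constants do not depend on $n$, $j$ or $Q$. A quantity is called *negligible* if it is $O(h^m)$ for every $m$.

The assumption on $\tau$ gives $h\ge c(n\log n)^{-1/2}$. Hence $n^2h^3\to\infty$, and a quantity that is $O(n^{-m})$ for every $m$ is negligible. Also, either $\tau\le1$ or $h\le n^{-1/2}$. It follows that $\tau\sqrt h\to0$ and that $e^{\tau}$ is bounded by a fixed power of $1/h$.

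*Step 1: the weights.* Put $x_j=(j/n-p)/h$ and $\ell(z)=\log(1+z)-z$. Then $e_j(v)=\exp\{ivx_j+\lambda_j(v)\}$, where

$$\lambda_j(v)=j\,\ell\Big(\frac{iv(1-p)}{nh}\Big)+(n-j)\,\ell\Big(-\frac{ivp}{nh}\Big)=\frac{\tau_jv^2}2+O\Big(\frac1{n^2h^3}\Big)$$

uniformly for complex $|v|\le2$, and

$$\tau_j=\frac{j(1-p)^2+(n-j)p^2}{n^2h^2}=\tau+\frac{(1-2p)(j/n-p)}{nh^2}.$$

By Cauchy's estimates, each derivative of $\lambda_j(v)-\tau_jv^2/2$ tends to zero on $[-1,1]$, uniformly in $j$. Let $f_j=\kappa e^{\lambda_j}$, and choose $d<1$ so that $[-d,d]$ contains the support of $\kappa$. Then

$$\sup|f_j^{(m)}|\le C_m(1+\tau_j)^me^{d^2\tau_j/2}\le C_m'e^{\tau_j/2}.$$

The function $k_j(x)=(2\pi)^{-1}\int f_j(v)e^{ivx}dv$ is real and has integral $f_j(0)=1$. Integration by parts gives $|k_j(x)|\le C_me^{\tau_j/2}(1+|x|)^{-m-1}$ for every $m$. Fourier inversion gives

$$\int_{-\infty}^xk_j(y)\,dy=\frac12+\frac1\pi\int_0^1\operatorname{Im}\{f_j(v)e^{ivx}\}\frac{dv}v .$$

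Thus $A_j^0=\int_{-\infty}^{x_j}k_j$, and for every $m\ge1$,

$$|A_j^0-1(j>np)|\le C_me^{\tau_j/2}(1+|x_j|)^{-m}. \tag{2.7}$$

For $|x_j|>h^{-1/2}$ we use $\tau_j\le C\tau$ in (2.7). This shows that

$$\max_j|A_j-A_j^0|\ \text{ is negligible.} \tag{2.8}$$

For $|x_j|\le h^{-1/2}$ we have $\tau_j=\tau+o(1)$. So the numbers $c_j=1(j>np)-A_j$, which vanish for all other $j$, satisfy

$$|c_j|\le Ce^{\tau/2}(1+|x_j|)^{-3}. \tag{2.9}$$

Finally, if $\tau\to0$, then $f_j\to\kappa$ together with two derivatives, uniformly in $j$. Hence $\max_j\int|k_j-k|\to0$, and

$$\max_j|A_j-K(x_j)|\to0\qquad\text{if }\tau\to0. \tag{2.10}$$

*Step 2: an integral representation.* Write $X_{(j)}=Q(U_{(j)})$, where the $U_{(j)}$ are the order statistics of a uniform sample $U_1,\dots,U_n$. Only ranks with $|j/n-p|\le\sqrt h+1/n$ enter (2.1), and by (2.9) their weights are bounded by a power of $n$. For these ranks, Hoeffding's inequality gives $P(U_{(j)}\notin I)\le2e^{-cn}$. Condition (A2) and the beta integral give $EQ(U_{(j)})^4=O(1)$.

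Replace $Q$ outside $I$ by its Taylor polynomial of degree $s-1$ at the nearest endpoint of $I$. By the Cauchy–Schwarz inequality, this changes $\sum_j(A_j-A_{j-1})Q(U_{(j)})$ by $O(n^{-m})$ in $L^2$, for every $m$. We may therefore assume that $Q$ is defined on $\mathbb R$, that $|Q^{(s)}|\le L$ almost everywhere, and that its derivatives obey uniform polynomial bounds. Monotonicity of the extension is not needed. The function $q=Q^{(1)}$ is then bounded and Lipschitz on $[0,1]$, uniformly over the class.

Let $S(u)=\#\{i:U_i\le u\}$. We have

$$Q(U_{(j)})-Q(p)=\int_0^1q(u)\{1(u>p)-1(S(u)\ge j)\}du .$$

Since $A_0=0$ and $A_n=1$, summation yields

$$Q_n^*(p)-Q(p)=\int_0^1q(u)\{1(u>p)-A_{S(u)}\}\,du. \tag{2.11}$$

*Step 3: the bias.* Put $x=(u-p)/h$. If $|x|>2h^{-1/2}$, then $A_{S(u)}=1(u>p)$ unless $|S(u)/n-u|>\sqrt h$. This event has probability at most $2e^{-2nh}$. These values of $u$ therefore make a negligible contribution to the expectation of (2.11).

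Let $|x|\le2h^{-1/2}$. By (2.2) and (2.8), up to a negligible error,

$$EA_{S(u)}=\frac12+\frac1\pi\int_0^1\kappa(v)\operatorname{Im}\Big(1+\frac{ivx}n\Big)^n\frac{dv}v .$$

Write $e^{-z}(1+z/n)^n=1+\sum_{l\ge2}a_lz^l$, with real coefficients depending on $n$. Since $|\ell(w)|\le|w|^2$ for $|w|\le1/2$, this function is bounded by $e$ on $|z|\le\sqrt n$. Hence $|a_l|\le en^{-l/2}$.

We have $|x|/\sqrt n\le2(nh)^{-1/2}\le n^{-1/5}$. So at $z=ivx$ the terms with $l>5s$ sum to $O(vn^{-s})$. Using

$$K(x)=\frac12+\frac1\pi\int_0^1\kappa(v)\sin(vx)\frac{dv}v$$

and the derivatives of this identity, we obtain, uniformly in $|x|\le2h^{-1/2}$,

$$EA_{S(u)}=K(x)+\sum_{l=2}^{5s}a_lx^lK^{(l)}(x)+o(h^s).$$

Insert this in (2.11). By rapid decrease, the integrals can be extended to $\mathbb R$ with negligible error. Thus

$$Bias(Q_n^*(p))=-h\int q(p+hx)P_k^{(s-1)}(x)\,dx-\sum_{l=2}^{5s}a_lh\int q(p+hx)x^lK^{(l)}(x)\,dx+o(h^s).$$

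For $0\le m\le s-2$, integration by parts shows that $\int x^{m+l}K^{(l)}(x)dx$ is a multiple of $\mu_{m+1}=0$. We may therefore subtract from $q$, in each term of the sum, its Taylor polynomial of degree $s-2$ at $p$. The remainder is at most $L|hx|^{s-1}$, and $a_l=O(1/n)$, so the sum is $O(h^s/n)$.

Integrating the first term by parts $s-1$ times gives, uniformly over $\mathcal Q_s$,

$$Bias(Q_n^*(p))=(-h)^s\int Q^{(s)}(p+hx)P_k(x)\,dx+o(h^s).$$

This proves (2.3). Dominated convergence gives (2.5).

*Step 4: the variance.* Let $\|\cdot\|_m$ denote the $L^m$ norm of a random variable. Put $U_{(0)}=0$, $U_{(n+1)}=1$ and $W_j=U_{(j+1)}-U_{(j)}$ for $0\le j\le n$. For each fixed $m$, $\|W_j\|_m=O(1/n)$ and $\|U_{(j)}-j/n\|_m=O(n^{-1/2})$. The Dirichlet distribution of the spacings gives, for real $w_0,\dots,w_n$,

$$Var\Big(\sum_jw_jW_j\Big)=\frac1{n+2}\bigg\{\frac{\sum_jw_j^2}{n+1}-\Big(\frac{\sum_jw_j}{n+1}\Big)^2\bigg\}. \tag{2.12}$$

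Let $r=\lfloor np\rfloor+1$. From Step 2,

$$Q_n^*(p)=Q(U_{(r)})+\sum_jc_jq(j/n)W_j+\sum_jc_j\varepsilon_j,\qquad \varepsilon_j=\int_{U_{(j)}}^{U_{(j+1)}}\{q(u)-q(j/n)\}du. \tag{2.13}$$

Because $q$ is Lipschitz, $\|\varepsilon_j\|_2=O(n^{-3/2})$. For the same reason, with $\xi=U_{(r)}-p$,

$$\|Q(U_{(r)})-Q(p)-q(p)\xi\|_2=O(1/n). \tag{2.14}$$

By (2.9), $\sum|c_j|\le Cnhe^{\tau/2}$ and $\sum c_j^2\le Cnhe^\tau$. By (2.12), the first sum in (2.13) has standard deviation $O(\sqrt{he^\tau/n})$. The second sum has $L^2$ norm $O(he^{\tau/2}/\sqrt n)$. Since $Var(\xi)=p(1-p)/n+O(n^{-2})$, (2.4) follows.

*Step 5: the second-order term.* Now $Q$ is fixed, $q'$ is continuous near $p$, and $\tau\to0$. The points $x_j$ have spacing $1/(nh)\to0$. By (2.9), (2.10) and dominated convergence,

$$\frac1{nh}\sum_jc_j\to\int\{1(x>0)-K(x)\}dx=0,\qquad \frac1{nh}\sum_jA_j(1-A_j)\to\psi(k). \tag{2.15}$$

When $c_j\ne0$, $|U_{(j)}-U_{(r)}|$ is a sum of at most $n\sqrt h+1$ spacings. Hence $\|U_{(j)}-j/n-\xi\|_4=O(h^{1/4}n^{-1/2})$. Continuity of $q'$ and Hölder's inequality then give, uniformly in these $j$,

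$$\|\varepsilon_j-q'(p)\xi W_j\|_2=o(n^{-3/2}).$$

Let $Z=\sum c_jW_j$. By (2.12) and (2.15), $\|Z\|_2=o(h)$. The triangle inequality gives $\|Z\|_8=O(h)$, so $\|Z\|_4=o(h)$ by interpolation. Therefore

$$\Big\|\sum_jc_j\varepsilon_j\Big\|_2\le|q'(p)|\,\|\xi\|_4\|Z\|_4+o(h/\sqrt n)=o(h/\sqrt n).$$

By (2.9) and (2.12), $\sum c_j\{q(j/n)-q(p)\}W_j$ has variance $O(h^3/n)$. The error in (2.14) is $o(h/\sqrt n)$ because $nh^2\to\infty$. Hence, apart from a nonrandom term and an error $o(h/\sqrt n)$ in $L^2$, the estimator equals

$$q(p)(U_{(r)}+Z)=q(p)\sum_j(1-A_j)W_j .$$

By (2.15), the average of the numbers $1-A_j$ is $p+o(h)$, and the average of their squares is $p-h\psi(k)+o(h)$. Formula (2.12) now gives (2.6). ∎

The factor $he^\tau$ in (2.4) is not a defect of the construction. The next theorem shows that it limits every estimator. Let

$$D_s=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}}$$

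be Favard's constant, so that $D_2=\pi^2/8$, $D_3=\pi^3/24$ and $D_4=5\pi^4/384$. For $\gamma\ge0$ put

$$h_\gamma=\Big(\frac{2p(1-p)}{(1+2\gamma)\,n\log n}\Big)^{1/2}.$$

Variance of order $1/n$ corresponds to $\gamma=0$.

**Theorem 2.2.** *Let $\gamma\ge0$. Let $T_n=T_n(X_1,\dots,X_n)$ be any estimators such that*

$$V_n:=\sup_{Q\in\mathcal Q_s}Var_Q(T_n)\le n^{\gamma-1+o(1)}.$$

*Then*

$$B_n:=\sup_{Q\in\mathcal Q_s}|E_QT_n-Q(p)|\ge(1-o(1))\,D_sL\,h_\gamma^s .$$

*Proof.* Suppose that $B_n\le\rho_0D_sLh_\gamma^s$ along a subsequence, for some $\rho_0<1$. We work along this subsequence. Choose $t>\gamma+\frac12$ so close to $\gamma+\frac12$ that, for some $\rho<1$,

$$B_n\le\rho D_sLh^s,\qquad\text{where }\ h=\Big(\frac{p(1-p)}{tn\log n}\Big)^{1/2}.$$

We show that such a small bias forces the expectation of $T_n$ to oscillate rapidly along a family of distributions, and that this requires a large variance.

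*Step 1: the family.* The function

$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}\cos((2j+1)x)}{(2j+1)^{s+1}}$$

equals $D_s$ at 0. Its derivative of order $s$ is $\pm\operatorname{sign}\cos x$ for even $s$, and $\pm\operatorname{sign}\sin x$ for odd $s$. Take a Fejér mean of high order and multiply it by a number slightly smaller than $L$. This gives a fixed trigonometric polynomial $\omega$ with

$$\omega(x+\pi)=-\omega(x),\qquad\sup|\omega^{(s)}|<L,\qquad\omega(0)>\rho D_sL .$$

Consider functions $G\in C^\infty[0,1]$ with $G(0)=G(1)=0$ and $G=1$ near $p$. By smoothing trapezoidal functions, $\int G'^2$ can be made arbitrarily close to $1/p+1/(1-p)=1/\{p(1-p)\}$. We can thus fix $G$ and a number $J>\int G'^2$ such that

$$t':=\frac{t}{Jp(1-p)}>\gamma+\frac12 .$$

Put

$$Y=\frac1{nJh^2}=t'\log n,\qquad R=\pi\Big(\lceil Y^2\rceil+\frac12\Big).$$

Then $R\to\infty$ and $Rh\to0$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $x\in[0,1]$, $|\theta|\le Rh$ and $\epsilon\in\{-1,0,1\}$, define

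$$\zeta(x)=h^s\omega\Big(\frac{x-p}h\Big)\chi\Big(\frac{x-p}{Rh}\Big),\qquad F_{\theta,\epsilon}(x)=x-\theta G(x)-\epsilon\zeta(x).$$

Leibniz's rule gives $\sup|\zeta^{(j)}|=O(h^{s-j})$ for $j\le s$, and $\sup|\zeta^{(s)}|\le\sup|\omega^{(s)}|+O(1/R)$. So, uniformly in $x$, $\theta$ and $\epsilon$, the function $F=F_{\theta,\epsilon}$ satisfies

$$F'\to1,\qquad F^{(j)}\to0\quad(2\le j<s),\qquad |F^{(s)}|\le\sup|\omega^{(s)}|+o(1).$$

For large $n$ it is a distribution function on $[0,1]$. The derivative of order $s$ of its inverse $Q_{\theta,\epsilon}$, evaluated at $F(x)$, is $-F^{(s)}(x)/F'(x)^{s+1}$ plus terms that each contain a factor $F^{(j)}(x)$ with $2\le j<s$ and tend to zero. Hence $Q_{\theta,\epsilon}\in\mathcal Q_s$ for large $n$.

The quantile $x=Q_{\theta,\epsilon}(p)$ tends to $p$. Thus $G(x)=1$ and $x=p+\theta+\epsilon\zeta(x)$. Since $\sup|\zeta|\sup|\zeta'|=O(h^{2s-1})$,

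$$Q_{\theta,\epsilon}(p)=p+\theta+\epsilon h^s\omega(\theta/h)+O(h^{2s-1}). \tag{2.16}$$

*Step 2: oscillation.* Let $f_{\theta,\epsilon}=1-\theta G'-\epsilon\zeta'$, and set

$$\Delta(\theta)=\frac12\int_{[0,1]^n}T_n(x_1,\dots,x_n)\Big\{\prod_{l=1}^nf_{\theta,1}(x_l)-\prod_{l=1}^nf_{\theta,-1}(x_l)\Big\}dx_1\cdots dx_n .$$

The estimator is integrable under the uniform law $F_{0,0}$. Therefore $\Delta$ is a polynomial, defined for all complex $\theta$. For real $|\theta|\le Rh$, (2.16) gives

$$|\Delta(\theta)-h^s\omega(\theta/h)|\le B_n+O(h^{2s-1}).$$

By the choice of $\omega$, there is $c>0$ such that

$$(-1)^j\Delta(j\pi h)\ge ch^s\qquad\text{for all integers } j \text{ with }|j|\pi\le R. \tag{2.17}$$

*Step 3: growth off the real axis.* Fix real numbers $|\theta|\le Rh$ and $y$, and take expectations under $F_{\theta,0}$. For $\epsilon=\pm1$ let

$$\Lambda_\epsilon=\prod_{l=1}^n\frac{f_{\theta+iy,\epsilon}(X_l)}{f_{\theta,0}(X_l)} .$$

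The functions $G'$ and $\zeta'$ have integral zero and, for large $n$, disjoint supports. Therefore $E\Lambda_\epsilon=1$ and

$$E\Lambda_\epsilon\overline{\Lambda_{\epsilon'}}=(1+y^2J_\theta+\epsilon\epsilon'\beta)^n,$$

where

$$J_\theta=\int\frac{G'^2}{f_{\theta,0}}\le J,\qquad\beta=\int\zeta'^2=O(Rh^{2s-1}).$$

Since $s\ge2$, we have $n\beta\to0$. By the mean value theorem,

$$E|\Lambda_1-\Lambda_{-1}|^2=2\{(1+y^2J_\theta+\beta)^n-(1+y^2J_\theta-\beta)^n\}\le Cn\beta e^{nJy^2}.$$

Now $2\Delta(\theta+iy)=E\{(T_n-ET_n)(\Lambda_1-\Lambda_{-1})\}$. The Cauchy–Schwarz inequality and the relation $nJh^2=1/Y$ give

$$|\Delta(hz)|\le C\sqrt{nV_n\beta}\;e^{Y/2}\qquad\text{for }|\operatorname{Re}z|\le R,\ |\operatorname{Im}z|\le Y. \tag{2.18}$$

*Step 4: a contour integral.* Let $\Gamma$ be the positively oriented boundary of the rectangle in (2.18). The residue theorem and (2.17) give

$$\frac1{2\pi i}\oint_\Gamma\Delta(hz)\frac{e^{-z^2/Y^2}}{\sin z}\,dz=\sum_{|j|\pi<R}(-1)^j\Delta(j\pi h)e^{-(j\pi/Y)^2}\ge ch^s .$$

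On the horizontal sides, $|e^{-z^2/Y^2}|\le e$ and $|\sin z|\ge\sinh Y$. On the vertical sides, $|\sin z|\ge1$ and $|e^{-z^2/Y^2}|\le e^{1-Y^2}$. So $|e^{-z^2/Y^2}/\sin z|\le Ce^{-Y}$ on $\Gamma$, whose length is at most $8R$. Together with (2.18), this yields

$$ch^s\le CR\sqrt{nV_nRh^{2s-1}}\;e^{-Y/2}.$$

Hence

$$nV_n\ge c'\frac{he^Y}{R^3}=n^{t'-1/2+o(1)}.$$

Since $t'-\frac12>\gamma$, this contradicts the assumption on $V_n$. ∎

The two theorems match, including the constant.

**Corollary 2.1.** *Let $\gamma\ge0$ and use the bandwidth $h=h_\gamma$ in (2.1).*

*(a) For every $k\in\mathcal K_s$, uniformly over $\mathcal Q_s$,*

$$|Bias(Q_n^*(p))|\le\{L\nu(k)+o(1)\}h_\gamma^s,\qquad n\,Var(Q_n^*(p))=p(1-p)\big(Q^{(1)}(p)\big)^2+o(n^\gamma).$$

*(b) We have $\inf_{k\in\mathcal K_s}\nu(k)=D_s$.*

*(c) There is a sequence of kernels in $\mathcal K_s$ for which the variance formula in (a) holds and*

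$$\sup_{Q\in\mathcal Q_s}|Bias(Q_n^*(p))|=(1+o(1))\,D_sL\Big(\frac{2p(1-p)}{(1+2\gamma)\,n\log n}\Big)^{s/2}.$$

*This is asymptotically the smallest worst-case bias among all estimators whose worst-case variance over $\mathcal Q_s$ is $O(n^{\gamma-1})$.*

*Proof.* For $h=h_\gamma$ we have $\tau=(\gamma+\frac12)\log n$ and $he^\tau=O(n^\gamma/\sqrt{\log n})$. Part (a) follows from (2.3) and (2.4). Combined with Theorem 2.2, it gives $\nu(k)\ge D_s$ for every $k\in\mathcal K_s$.

For the reverse inequality we use a classical result of the Favard–Akhiezer–Krein theory (see [19, 20]). There is an entire function $\Psi$ of exponential type at most 1, real on $\mathbb R$, such that

$$\int_{\mathbb R}\Big|\Psi(x)-\frac{x_+^{s-1}}{(s-1)!}\Big|\,dx=D_s .$$

Fix $0<d<1$. The function $\Psi_d(x)=d^{1-s}\Psi(dx)$ has type at most $d$, and its $L^1$ distance from $x_+^{s-1}/(s-1)!$ is $d^{-s}D_s$. Choose $k_0\in\mathcal K_s$ whose Fourier transform is nonnegative and supported in $[-d,d]$. Then

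$$H(x)=\Psi_d(x)-\Big\{\frac{x_+^{s-1}}{(s-1)!}+P_{k_0}(x)\Big\}$$

is integrable. It is also entire of type at most $d$, because the expression in braces is an $s$-fold primitive of $k_0$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-d,d]$.

Put $H_\eta(x)=H(x)k_0(\eta x)/k_0(0)$. For small $\eta>0$, the Fourier transform of $H_\eta$ is smooth and has compact support in $(-1,1)$. Also $H_\eta\to H$ in $L^1$ as $\eta\to0$.

The kernel $k_1=k_0+H_\eta^{(s)}$ satisfies the requirements of $\mathcal K_s$ except possibly symmetry, and $P_{k_1}=P_{k_0}+H_\eta$. Hence $\nu(k_1)\to d^{-s}D_s$ as $\eta\to0$. The even part $k$ of $k_1$ belongs to $\mathcal K_s$, and

$$P_k(x)=\tfrac12\{P_{k_1}(x)+(-1)^sP_{k_1}(-x)\}.$$

Thus $\nu(k)\le\nu(k_1)$. Letting $d\uparrow1$ proves (b).

For (c), choose for each $m$ a kernel with $\nu(k)\le D_s+1/m$. Choose increasing integers $n_m$ such that, for this kernel and all $n\ge n_m$, the two remainders in (a) are at most $h_\gamma^s/m$ and $n^\gamma/m$. Use the $m$th kernel when $n_m\le n<n_{m+1}$. This gives the variance formula and the upper bound on the bias. Theorem 2.2 gives the lower bound and the final assertion. ∎

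The bandwidth $h_0$ depends only on $n$ and $p$. If $\kappa=1$ near the origin, then $k\in\mathcal K_s$ for every $s$. With such a kernel, a single estimator has the asymptotic variance of the sample quantile and the optimal bias order $(n\log n)^{-s/2}$ on every class $\mathcal Q_s$. It requires no knowledge of $s$, $L$, $M$ or $I$.

## 3. Comparison with the skewed estimator

We compare the estimators by direct calculation. The estimator $\hat Q_n$ of [4] is (1.1) with $k$ replaced by

$$\bar k(t)=\frac{k(t)+\alpha\{k(t+\varphi)-\varphi k^{(1)}(t+\varphi)+k(t-\varphi)+\varphi k^{(1)}(t-\varphi)\}}{1+2\alpha},\qquad\varphi^2=\frac{(1+2\alpha)\mu_2}{2\alpha}.$$

For the Epanechnikov kernel $k$, the function $\bar k$ is bounded, even and compactly supported, with integral one.

Take the uniform distribution, $Q(u)=u$. Then

$$EQ_n(x)=\frac{\lceil nx\rceil}{n+1}=\frac{nx+\frac12+g(nx)}{n+1},$$

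where $g$ is bounded, has period one and has mean zero. If $h\to0$ and $nh\to\infty$, the contribution of $g$ averages out, by the Riemann–Lebesgue lemma for periodic functions. This leaves

$$Bias(\hat Q_n(p))=\frac{\frac12-p+o(1)}n .$$

Here $Q^{(4)}=0$. So for $p\ne\frac12$ and bounded $nh^4$, the bias formula in (1.2) cannot hold with a remainder $o(h^4)$. The same calculation applies to (1.1) with any fixed bounded, even, compactly supported kernel of higher order. In contrast, (2.5) holds for $Q_n^*$ throughout the range $h\to0$, $nh^2\to\infty$, and also down to bandwidths of order $(n\log n)^{-1/2}$. Table 1 summarizes the comparison.

**Table 1.** Worst-case bias over $\mathcal Q_4$ for fixed $p\ne\frac12$.

| Estimator | Worst-case bias |
|---|---|
| $\hat Q_n$ as above, any $h\to0$ with $nh\to\infty$ | at least of order $n^{-1}$ |
| $Q_n^*$ with $h=h_0$ and any fixed $k\in\mathcal K_4$ | of order $(n\log n)^{-2}$ |
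| $Q_n^*$ with $h=h_0$ and the kernels of Corollary 2.1(c) | equal to (1.3) |
| Any estimator with worst-case variance $O(1/n)$ | at least (1.3) |

In a single sample, biases this small do not affect the leading term of the mean squared error. They matter when estimates from $N$ independent samples of size $n$ are averaged, because the mean squared error is then $Var/N+Bias^2$. A bias of exact order $1/n$ is negligible only if $N=o(n)$. On $\mathcal Q_4$, the squared bias of $Q_n^*$ with $h=h_0$ is $o(1/(Nn))$ whenever $N=o(n^3\log^4n)$.

## 4. Conclusions

Under (A1) and (A2), the estimator (2.1) has bias $O(h^s)$ with no term of order $1/n$. It keeps the asymptotic variance of the sample quantile down to the bandwidth $h_0=\{2p(1-p)/(n\log n)\}^{1/2}$. With suitable kernels its worst-case bias there is asymptotic to $D_sLh_0^s$. Any further reduction by a constant factor makes the worst-case variance exceed $1/n$ by a positive power of $n$, whatever estimator is used.

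The results are asymptotic and concern a fixed level $p$ and integer $s\ge2$. The optimality is for bias under a variance constraint. If the aim is the second-order mean squared error in one sample, (2.5) and (2.6) call for a larger bandwidth, as in [2, 4].

## References

1. E. Parzen, Nonparametric statistical data modeling, *J. Am. Stat. Assoc.*, **74** (1979), 105–121.
2. M. Falk, Relative deficiency of kernel type estimators of quantiles, *Ann. Statist.*, **12** (1984), 261–268.
3. S. J. Sheather, J. S. Marron, Kernel quantile estimators, *J. Am. Stat. Assoc.*, **85** (1990), 410–416.
4. A. Sayah, N. Almi, Improved the bias in kernel quantile function estimation, *AIMS Math.*, **8** (2023), 1784–1799.
5. E. Choi, P. Hall, On bias reduction in local linear smoothing, *Biometrika*, **85** (1998), 333–345.
6. M. Y. Cheng, L. Peng, Regression modeling for nonparametric estimation of distribution and quantile functions, *Statist. Sinica*, **12** (2002), 1043–1060.
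7. N. Jacobsen, N. Neumeyer, Local polynomial estimation of quantile density functions, 2026, arXiv:2607.16016.
8. G. Franguridi, B. Gafarov, K. Wüthrich, Bias correction for quantile regression estimators, arXiv:2011.03073.
9. J. Jiao, Y. Han, Bias correction with jackknife, bootstrap, and Taylor series, *IEEE Trans. Inform. Theory*, **66** (2020), 4392–4418.
10. H. Doss, J. Sethuraman, The price of bias reduction when there is no unbiased estimate, *Ann. Statist.*, **17** (1989), 440–442.
11. M. G. Low, Bias-variance tradeoffs in functional estimation problems, *Ann. Statist.*, **23** (1995), 824–835.
12. A. Derumigny, J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, *Ann. Statist.*, **51** (2023), 1510–1533.
13. G. P. Sillitto, Derivation of approximants to the inverse distribution function of a continuous univariate population from the order statistics of a sample, *Biometrika*, **56** (1969), 641–650.
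14. J. R. M. Hosking, L-moments: Analysis and estimation of distributions using linear combinations of order statistics, *J. R. Stat. Soc. B*, **52** (1990), 105–124.
15. O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113** (1999), 221–253.
16. T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.*, **39** (2011), 1012–1041.
17. L. A. Stefanski, R. J. Carroll, Deconvoluting kernel density estimators, *Statistics*, **21** (1990), 169–184.
18. A. Berg, D. N. Politis, CDF and survival function estimation with infinite-order kernels, *Electron. J. Stat.*, **3** (2009), 1436–1454.
19. N. I. Achieser, *Theory of approximation*, New York: Ungar, 1956.
20. F. Littmann, Entire approximations to the truncated powers, *Constr. Approx.*, **22** (2005), 273–295.
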